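# An elementary solution of two Lorentzian problems on the Heisenberg group

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the left-invariant Lorentzian problem on the three-dimensional Heisenberg group with spacelike centre, Galyaev and Sachkov described the attainable set and showed that each of its points is reached by a longest curve. We derive both statements from the Cauchy–Schwarz inequality in $\mathbb R^3$ and the intermediate value theorem. The same argument gives uniqueness of the longest curve up to reparametrization, and a formula for the distance. For their problem with timelike centre, we prove global controllability with a trajectory made of two explicit arcs.

## 1. Introduction

In Lorentzian geometry, the language of general relativity, motion is allowed only inside a field of future cones, and the length of a trajectory is its proper time [2]. Two global questions arise for every such structure: which points can be reached from a given one, and whether some trajectory leading to such a point is the longest.

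We fix the terminology. A time-oriented left-invariant Lorentzian structure on a Lie group $G$ consists of a quadratic form $g$ of signature $(-,+,\dots,+)$ on the Lie algebra and a choice of one half of the cone $\{g\le0\}$, the future cone. Both are extended to $G$ by left translations. A Lipschitz curve $\gamma$ is an *admissible trajectory* if its velocity lies in the future cone almost everywhere. Its *length* is $J(\gamma)=\int\sqrt{-g(\dot\gamma)}\,dt$. The *attainable set* $\mathcal A_{q_0}$ consists of the endpoints of admissible trajectories starting at $q_0$. For $q_1\in\mathcal A_{q_0}$, the *distance* $d(q_0,q_1)$ is the supremum of the lengths of admissible trajectories from $q_0$ to $q_1$. A trajectory attaining it is called *longest*, or *optimal*.

Galyaev and Sachkov [1] answered both questions for two structures on the Heisenberg group. In the first, every point is attainable and no trajectory is longest. Their main result concerns the second: the attainable set is given by an explicit inequality, and each of its points is reached by a longest trajectory. These statements are Theorems 1–3 below, numbered as in [1].

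For Theorems 2 and 3, the paper [1] refers to Hadamard's global diffeomorphism theorem and to the existence theorem for globally hyperbolic manifolds. A detailed argument was given by Sachkov [3, §§2.2–2.8]. It finds the extremals from the Pontryagin maximum principle, computes the Jacobian of the exponential map, checks properness case by case, and applies Hadamard's theorem. Existence then comes from a separate compactness theorem. Existence alone also follows from the general theorem of Lokutsievskiy and Podobryaev [4]; see [5, Corollary 1].

The proof below uses none of these results. A single estimate, depending on a parameter $k\in[-1,1]$, bounds the attainable set when $k=\pm1$ and bounds the length when $|k|<1$. The curves on which it is an equality reach the required points, so attainability and optimality are obtained together.

The method is the classical one of calibrations, which goes back to Weierstrass's sufficient conditions. The equality curves are the extremals found in [1], and the case $k=\pm1$ of the estimate is an integrated counterpart of the boundary computation in [3, Proposition 2]. Related ideas occur in the sub-Lorentzian problem on the same group. There Grochowski [6] found the attainable set using functions monotone along trajectories, and Sachkov and Sachkova [7] described the optimal synthesis and the symmetry under hyperbolic rotations. Borza, Rigoni and Zoghlami [8] replaced the maximum principle by a planar isoperimetric problem.

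Throughout, $G=\mathbb R^3$ is the Heisenberg group with the product
$$(x,y,z)(x',y',z')=\bigl(x+x',\ y+y',\ z+z'+\tfrac12(xy'-x'y)\bigr)$$
and the left-invariant frame
$$X_1=\partial_x-\tfrac y2\,\partial_z,\qquad X_2=\partial_y+\tfrac x2\,\partial_z,\qquad X_3=\partial_z .$$
Both problems concern the system $\dot q=\sum u_iX_i$, that is,
$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=\tfrac12(xu_2-yu_1)+u_3, \tag{1}$$
with bounded measurable controls on $[0,t_1]$ and free terminal time $t_1$. Left translations preserve admissibility and length, so in all proofs we take
$$q(0)=q_0=(0,0,0),\qquad q(t_1)=q_1=(x_1,y_1,z_1).$$

## 2. The first problem

### 2.1. Problem statement

Here the central field $X_3$ is timelike. System (1) is considered with
$$u_3\ge\sqrt{u_1^2+u_2^2},\qquad J(\gamma)=\int_0^{t_1}\sqrt{u_3^2-u_1^2-u_2^2}\,dt\to\max. \tag{2}$$

### 2.2. Attainable set and existence of optimal trajectories

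**Theorem 1.** *System (1), (2) is globally controllable. Moreover, for any $q_0,q_1\in G$ there are admissible trajectories of arbitrarily large length from $q_0$ to $q_1$.*

*Proof.* As in [3, Theorem 13], we lower $z$ by sweeping out a large negative area. For $R>0$, the control $u=(\cos\frac tR,-\sin\frac tR,1)$ gives
$$x=R\sin\tfrac tR,\qquad y=R\bigl(\cos\tfrac tR-1\bigr),\qquad \dot z=1-\tfrac R2\bigl(1-\cos\tfrac tR\bigr).$$
At time $2\pi R$ the trajectory is at $(0,0,2\pi R-\pi R^2)$. From there the constant control $(x_1,y_1,c)$, where $c=z_1+\pi R^2-2\pi R$, leads to $q_1$ in unit time. This control is admissible for large $R$, and the length $\sqrt{c^2-x_1^2-y_1^2}$ tends to infinity with $R$. ∎

**Corollary 1.** *In problem (1), (2), every point lies on a closed admissible trajectory of positive length. The distance between any two points is $+\infty$, and no trajectory is longest.*

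## 3. The second problem

### 3.1. Problem statement

Now $X_1$ is timelike and the centre is spacelike. System (1) is considered with
$$u_1\ge\sqrt{u_2^2+u_3^2},\qquad J(\gamma)=\int_0^{t_1}\ell\,dt\to\max,\qquad \ell=\sqrt{u_1^2-u_2^2-u_3^2}. \tag{3}$$

For $x\ge|y|$ put $r=\sqrt{x^2-y^2}$, and write $r_1$ for its value at $q_1$. In the region $x>|y|$ we use hyperbolic polar coordinates $x=r\cosh\varphi$, $y=r\sinh\varphi$. In these coordinates (1) gives
$$u_1^2-u_2^2=\dot r^2-r^2\dot\varphi^2,\qquad \dot z=\tfrac12r^2\dot\varphi+u_3. \tag{4}$$

For $k\in[-1,1]$ and $r\ge0$ define
$$F_k(r)=\int_0^r\sqrt{1+k^2s^2/4}\;ds,\qquad Z_k(r)=\int_0^r\frac{k\,(1+s^2/4)}{\sqrt{1+k^2s^2/4}}\;ds .$$

### 3.2. The basic estimate

**Lemma 1.** *If $\gamma$ is an admissible trajectory of (1), (3) from the origin to $q_1$, then $x_1\ge|y_1|$ and*
$$kz_1+\sqrt{1-k^2}\,J(\gamma)\le F_k(r_1)\qquad\text{for all }k\in[-1,1]. \tag{5}$$

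*Proof.* The functions $x\pm y$ start at zero and have derivatives $u_1\pm u_2\ge0$. Hence $x\ge|y|$, and $r=\sqrt{(x+y)(x-y)}$ is continuous and nondecreasing along $\gamma$.

Let $[0,t_0]$ be the zero set of $r$. One of the functions $x\pm y$ vanishes at $t_0$, and therefore on all of $[0,t_0]$. Almost everywhere on this interval $|u_2|=u_1$ and $xu_2=yu_1$, so $u_3=\ell=\dot z=0$. Thus this interval contributes nothing to either side of (5).

On $(t_0,t_1]$ the functions $r$ and $\varphi$ are locally Lipschitz. Consider the vectors
$$v=(r\dot\varphi,\ u_3,\ \ell),\qquad w=\bigl(kr/2,\ k,\ \sqrt{1-k^2}\bigr)$$
in Euclidean $\mathbb R^3$. By (4) and $\dot r\ge0$, almost everywhere
$$|v|=\dot r,\qquad |w|=\sqrt{1+k^2r^2/4}=F_k'(r),\qquad \langle v,w\rangle=k\dot z+\sqrt{1-k^2}\,\ell .$$
The Cauchy–Schwarz inequality gives $|v||w|-\langle v,w\rangle\ge0$. Integrating over $[t,t_1]$ and letting $t\downarrow t_0$, we obtain
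$$F_k(r_1)-kz_1-\sqrt{1-k^2}\,J(\gamma)=\int_{t_0}^{t_1}\bigl(|v||w|-\langle v,w\rangle\bigr)\,dt\ \ge\ 0. \tag{6}$$
∎

### 3.3. The case of equality

To make (5) an equality, it suffices to solve the equation $v=w$.

**Lemma 2.** *Let $x_1>|y_1|$ and $k\in[-1,1]$. There is an admissible trajectory $\gamma_k$ of (1), (3) from the origin to $(x_1,y_1,Z_k(r_1))$ for which (5), with this $k$, is an equality.*

*Proof.* Define $\gamma_k$ by
$$r(t)=\int_0^t\cosh\frac{ks}2\,ds,\qquad \varphi(t)=\varphi_0+\frac{kt}2,\qquad z(t)=Z_k(r(t)).$$
Since $r(t)$ increases from $0$ to $\infty$, we can choose $t_1$ with $r(t_1)=r_1$, and then $\varphi_0$ with $(x(t_1),y(t_1))=(x_1,y_1)$.

We have
$$r\dot\varphi=\frac{kr}2=\sinh\frac{kt}2,\qquad \dot r=\cosh\frac{kt}2=\sqrt{1+k^2r^2/4},\qquad \dot z=k\,(1+r^2/4).$$
Differentiating $x=r\cosh\varphi$ and $y=r\sinh\varphi$, and finding $u_3$ from (4), we get
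$$u=\bigl(\cosh(\varphi_0+kt),\ \sinh(\varphi_0+kt),\ k\bigr).$$
This control is admissible and has $\ell=\sqrt{1-k^2}$. Thus $v=w$, and the integral in (6) vanishes. ∎

### 3.4. Attainable set and existence of optimal trajectories

**Theorem 2.** *The attainable set of system (1), (3) from the origin is*
$$\mathcal A_{q_0}=\Bigl\{(x,y,z)\ \Big|\ x\ge|y|,\ \ |z|\le\frac{\tau+\sinh\tau}2,\ \ \tau=\operatorname{arcosh}\frac{x^2-y^2+2}2\Bigr\}.$$

In [1] the parts $z=0$ and $z\ne0$ are listed separately, and the condition $x\ge|y|$ is printed only in the first. It is necessary in both by Lemma 1, and it is imposed on both in [3].

*Proof.* We have $r=2\sinh(\tau/2)$, and the substitution $s=2\sinh(\sigma/2)$ gives
$$F_1(r)=\int_0^\tau\cosh^2\frac\sigma2\,d\sigma=\frac{\tau+\sinh\tau}2 .$$
So we must show that $q_1$ is attainable exactly when $x_1\ge|y_1|$ and $|z_1|\le F_1(r_1)$. Necessity is Lemma 1 with $k=\pm1$.

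Conversely, suppose these inequalities hold. If $r_1=0$, then $z_1=0$, and the constant control $(x_1,y_1,0)$ leads to $q_1$ in unit time. If $r_1>0$, note that $Z_k(r_1)$ is continuous in $k$ and that $Z_{\pm1}(r_1)=\pm F_1(r_1)$. Hence $Z_k(r_1)=z_1$ for some $k\in[-1,1]$, and the trajectory $\gamma_k$ of Lemma 2 ends at $q_1$. ∎

**Theorem 3.** *In problem (1), (3), for any $q_0\in G$ and any $q_1\in\mathcal A_{q_0}$ there is a longest trajectory from $q_0$ to $q_1$.*

*Proof.* We show that the trajectory just constructed is longest. Let $\gamma$ be any admissible trajectory from the origin to $q_1$.

If $|z_1|<F_1(r_1)$, the constructed trajectory is $\gamma_k$ with $|k|<1$. Lemmas 1 and 2 give
$$J(\gamma)\le\frac{F_k(r_1)-kz_1}{\sqrt{1-k^2}}=J(\gamma_k).$$

If $|z_1|=F_1(r_1)$, apply Lemma 1 with any $k\in(-1,1)$ such that $kz_1\ge0$. Since $F_k\le F_1$,
$$J(\gamma)\le\frac{F_k(r_1)-kz_1}{\sqrt{1-k^2}}\le F_1(r_1)\sqrt{\frac{1-|k|}{1+|k|}} .$$
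Letting $|k|\to1$ gives $J(\gamma)=0$. All admissible trajectories to $q_1$ therefore have the same length, and each is longest. ∎

This completes the proof of the theorems of [1]. The same argument also determines the distance and all optimal trajectories; compare [3, §§2.8–2.9], where they are described through the exponential map.

**Corollary 2.** *In problem (1), (3), let $q_0$ be the origin and $q_1\in\mathcal A_{q_0}$. Then*
$$d(q_0,q_1)=\inf_{|k|<1}\frac{F_k(r_1)-kz_1}{\sqrt{1-k^2}},$$
*and the longest trajectory from $q_0$ to $q_1$ is unique up to nondecreasing reparametrization.*

*Proof.* The formula follows from Lemma 1 and the two displays in the proof of Theorem 3.

If $r_1=0$, the proof of Lemma 1 shows that every admissible trajectory to $q_1$ runs monotonically along the segment from $q_0$ to $q_1$.

Let $r_1>0$, choose $k$ with $Z_k(r_1)=z_1$, and let $\gamma$ be a longest trajectory to $q_1$. Then $J(\gamma)=J(\gamma_k)$, so the integral (6) vanishes for $\gamma$. Hence $v=\dot r\,w/|w|$ almost everywhere on $(t_0,t_1]$. By (4),
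$$\dot\varphi=\frac{k\,\dot r}{2F_k'(r)},\qquad \dot z=Z_k'(r)\,\dot r .$$
Integrating backwards from $q_1$ shows that $\varphi$ and $z$ are the same functions of $r$ on $\gamma$ as on $\gamma_k$. In particular $\varphi$ stays bounded as $t\downarrow t_0$, so $x(t_0)=0$. This forces $u=0$ almost everywhere on $[0,t_0]$. Since $r$ is nondecreasing, $\gamma$ is a reparametrization of $\gamma_k$. ∎

## 4. Conclusion

In the first problem, two explicit arcs give global controllability and infinite distance. In the second, the attainable set, the longest trajectories and the distance all follow from estimate (5) and its case of equality.

The conclusions carry over to the structures of [3] with orthonormal frame $X_1,X_2,\varepsilon X_3$, $\varepsilon>0$. The dilation $(x,y,z)\mapsto(x/\varepsilon,\,y/\varepsilon,\,z/\varepsilon^2)$ reduces them to the case $\varepsilon=1$ and divides all lengths by $\varepsilon$.

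## References

[1] I. A. Galyaev, Yu. L. Sachkov, *Lorentzian problems on the Heisenberg group* (in Russian), arXiv:2407.07379 (2024).

[2] J. K. Beem, P. E. Ehrlich, K. L. Easley, *Global Lorentzian Geometry*, 2nd ed., Marcel Dekker, 1996.

[3] Yu. L. Sachkov, *Families of Lorentzian problems on the Heisenberg group*, arXiv:2511.19140 (2025).

[4] L. V. Lokutsievskiy, A. V. Podobryaev, *Existence theorem for sub-Lorentzian problems*, arXiv:2401.07975 (2024).

[5] A. V. Podobryaev, *Existence of the longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures*, arXiv:2603.07262 (2026).

[6] M. Grochowski, *Reachable sets for the Heisenberg sub-Lorentzian structure on $\mathbb R^3$. An estimate for the distance function*, J. Dyn. Control Syst. 12 (2006), 145–160.

[7] Yu. L. Sachkov, E. F. Sachkova, *Sub-Lorentzian distance and spheres on the Heisenberg group*, J. Dyn. Control Syst. (2023), doi:10.1007/s10883-023-09652-2; arXiv:2208.04073.

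[8] S. Borza, C. Rigoni, O. Zoghlami, *Hausdorff dimension and failure of synthetic curvature bounds in the sub-Lorentzian Heisenberg group*, arXiv:2509.06563 (2025).
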